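\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\hatL}{\widehat{\mathcal{L}}}
\newcommand{\bfi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\Ex}{\operatorname{excess}}
\newcommand{\Cert}{\operatorname{Cert}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tth}{\widetilde\theta}

\title{Sample Compression Leashed:\\ The Computational Limits of Picking Datapoints\\ for Real-Valued Losses}
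\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample compression bounds certify a model once we find a small subset of the data on which retraining reproduces it. Pick-To-Learn searches for this subset greedily, and Bazinet, Zantedeschi and Germain asked whether another heuristic would do better. We prove a limit on all polynomial-time heuristics, assuming that worst-case lattice problems are hard. It applies to every smooth model and every dataset whose inputs carry a little Gaussian noise. Retraining on $k$ efficiently selected datapoints cannot approach a given model at a rate better than $1/k$, with a coefficient set by the datapoint whose gradient is least sensitive to its input. A rounding heuristic attains the rate $1/k$. For logistic regression on $n$ Gaussian datapoints in dimension $d$, we determine the optimal exponents. At constant signal strength, $5d$ datapoints give the accuracy of the whole dataset, but the best efficient heuristic needs $\sqrt n$, up to fixed powers of $d$. Its certificate converges at rate $n^{-2/5}$ instead of $n^{-1/2}$. When the smallest training loss is $n^{-s}$, the efficient compression size becomes $n^{\max\{1/2-s,\,0\}}$.
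\end{abstract}

\section{INTRODUCTION}

A predictor that can be rebuilt from a few of its training datapoints generalizes \citep{lw86}. \citet{bzg25} turned this principle into computable certificates for real-valued losses, such as the cross-entropy, and applied them to neural networks and random forests. Their reconstruction functions are \emph{inherent}: the model is rebuilt by running the training procedure on the selected datapoints, without weights or any other message. The quality of the certificate then rests on the selection. They use Pick-To-Learn (P2L) \citep{pcg23}, which repeatedly selects the datapoint of largest loss. They attribute the gap between their certificates and PAC-Bayesian ones to this heuristic, and conclude by asking whether a better heuristic, or the use of messages, would improve the results.

Much is known about the existence of compression sets. \citet{dmy16}, \citet{ahks24} and \citet{zyw26} study real-valued losses when the reconstruction function can be designed freely. \citet{hmsy25} and \citet{b26} fix the learner and ask how good the best subset of a worst-case dataset can be. Less is known about the difficulty of finding such a subset. \citet{ihdm26} prove statistical limits for selectors on a constructed family of distributions, and observe that matching the gradient of the whole dataset exactly is NP-hard. Hardness of this kind concerns specially designed inputs. It leaves open that a good heuristic succeeds on the data that a learner actually meets.

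In this paper, we prove hardness on every dataset, once its inputs are slightly perturbed as in smoothed analysis \citep{st04}. A learner returns a given model only if the gradients of the selected datapoints cancel there. We show that no efficient algorithm can make them cancel below an explicit threshold, which does not improve with the number of subsets available. For logistic regression with Gaussian features, this threshold is essentially the norm of the single shortest gradient in the dataset. We give a heuristic that reaches it up to fixed powers of the dimension. It works from the large-loss datapoints to the small-loss ones, and its final precision comes from the latter, which P2L ranks last.

The closest earlier work is that of \citet{vv25}. Building on \citet{a96} and \citet{mr07}, they show that finding a short signed sum of i.i.d.\ Gaussian or uniform vectors is as hard as worst-case lattice problems. We borrow from these papers the idea of hiding a lattice instance in the fractional parts of random vectors. Gradients, however, are nonlinear functions of the data, have arbitrary means and scales, and lie on manifolds whose dimension is usually far below the number of parameters. We handle them with a random sketch and a rejection sampler that hides the instance through a nonlinear map. Our upper bounds use the classical rounding method of \citet{bf81} and \citet{bg81}. Discrepancy methods are known to give $1/k$ rates for coresets \citep{kl19}; what we add is a multiscale version and a proof that it is optimal among efficient algorithms.

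Section~\ref{sec:background} recalls the sample compression bound and states our hardness assumption. Section~\ref{sec:main} presents the general lower bound (Theorem~\ref{thm:main}), its consequences for learners and for neural networks (Corollaries~\ref{cor:learner} and~\ref{cor:nets}), and a general upper bound (Theorem~\ref{thm:upper}). Section~\ref{sec:logistic} determines the optimal efficient rates for the cross-entropy loss (Theorem~\ref{thm:logistic}) and for the resulting certificates (Corollary~\ref{cor:cert}). Full proofs are in Appendix~\ref{app:proofs}.

\section{BACKGROUND AND NOTATION}\label{sec:background}

The dataset $S=(z_1,\dots,z_n)$ consists of datapoints $z_i=(x_i,y_i)$ with $x_i\in\R^d$. A model is a vector $\theta\in\R^p$, and $\ell(\theta,z)$ is its real-valued loss. When $S\sim\calD^n$, the true risk is $\calL(\theta)=\E_{z\sim\calD}\,\ell(\theta,z)$. The average loss on a set $T$ is $\hatL_T(\theta)$. Training on $T$ means minimizing
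\[
F_T(\theta)=\sum_{z\in T}\ell(\theta,z)+\Omega(\theta),
\]
where $\Omega$ is a regularizer. A regularizer that scales with $|T|$ can be included in $\ell$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\nabla$ for gradients in $\theta$, and $Dg$ for the Jacobian of a map $g$.

\subsection{Sample compression theory}

For $\bfi\subseteq\{1,\dots,n\}$, the compression set is $S_{\bfi}=(z_i)_{i\in\bfi}$, and $S_{\bfi^c}$ contains the other datapoints. A reconstruction function $\mathcal R$ maps $S_{\bfi}$, and possibly a message, to a model. We use the following certificate, stated without a message.

\begin{theorem}[\citealp{bzg25}, Corollary 7]\label{thm:bzg}
Suppose that the loss of every model returned by $\mathcal R$ is $\varsigma^2$-sub-Gaussian, and fix $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim\calD^n$, every $\bfi$ with $|\bfi|<n$ satisfies $\calL(\mathcal R(S_{\bfi}))\le\Cert_\lambda(\bfi)$, where
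\[
\Cert_\lambda(\bfi)=\hatL_{S_{\bfi^c}}(\mathcal R(S_{\bfi}))+\frac{\lambda\varsigma^2}{2}
+\frac{1}{\lambda(n-|\bfi|)}\left[\log\binom{n}{|\bfi|}+\log\frac{\pi^2(|\bfi|+1)^2}{6\delta}\right].
\]
\end{theorem}

\subsection{Pick-To-Learn and other heuristics}

A \emph{selection heuristic} is a randomized algorithm that reads $S$ and outputs $\bfi$. It has \emph{budget} $k$ if $|\bfi|\le k$ always. Throughout, $d\to\infty$ while $n$ and $p$ are polynomial in $d$. An algorithm is \emph{efficient} if it runs in time polynomial in $d$, and a probability is \emph{negligible} if it is $d^{-\omega(1)}$. P2L is efficient whenever its training routine is. An efficient heuristic may also train on the whole dataset, compute gradients and Hessians, favor diversity, or undo earlier choices.

Our lower bounds allow the algorithm polynomial-size advice, so it may know the model it is trying to reproduce. Our upper bounds use no advice. Algorithms read real numbers to polynomially many bits.

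\subsection{Lattice problems}

The shortest independent vectors problem (SIVP) asks, given a basis of an $m$-dimensional lattice, for $m$ linearly independent lattice vectors whose largest norm is as small as possible. The following worst-case assumption is standard in cryptography.

\begin{assumption}\label{ass:lattice}
No family of randomized polynomial-size circuits approximates SIVP within a factor polynomial in $m$, on all lattices of dimension $m$, for infinitely many $m$.
\end{assumption}

\section{A GENERAL LOWER BOUND FOR SELECTION HEURISTICS}\label{sec:main}

We state the main result for abstract maps $g_i$. In applications, $g_i(\xi)$ is the gradient of datapoint $i$ when the noise $\xi$ is added to its input.

Fix a constant $c_0>0$. An \emph{instance} consists of maps $g_1,\dots,g_n:\R^d\to\R^p$, a target $u\in\R^p$, a noise level $\nu>0$, numbers $\rho>0$ and $\Lambda\ge0$, and an integer $r$ with $d^{c_0}\le r\le\min\{d,p\}$. We require each $Dg_i$ to be $\Lambda$-Lipschitz on the ball of radius $5\nu\sqrt d$. We also require the instance to have polynomial size: on this ball, $g_i$ and $Dg_i$ can be evaluated to $t$ bits by circuits of size $\mathrm{poly}(d,t)$, and $\|u\|,\Lambda,\rho^{\pm1},\nu^{\pm1}\le2^{\mathrm{poly}(d)}$, for some fixed polynomial. For $\eta>0$, let
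\begin{equation}\label{eq:eps}
\eps=d^{-\eta}\sqrt r\,\rho\,\min\left\{\nu,\ \frac{\rho}{\Lambda\sqrt{pd}}\right\},
\end{equation}
where the minimum equals $\nu$ if $\Lambda=0$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:lattice} holds, and fix $\eta>0$. Consider any efficient algorithm that receives independent $\xi_1,\dots,\xi_n\sim\calN(0,\nu^2I_d)$ and outputs a nonzero $b\in\Z^n$ with $\|b\|_1\le n$. Uniformly over instances, the probability that both of the following hold is negligible:
\begin{enumerate}
\item[(i)] every Jacobian $Dg_i(\xi_i)$ has at least $r$ singular values that are at least $\rho$;
\item[(ii)] $\big\|\sum_{i=1}^n b_i\,g_i(\xi_i)-u\big\|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
We project the vectors $g_i(\xi_i)$ to a small dimension $m\approx d^{\eta/8}$ with a Gaussian matrix $\Pi$ that the algorithm never sees. Under (i), after conditioning on most of the noise, $\Pi g_i(\xi_i)$ is an almost linear, invertible function of $m$ remaining Gaussian coordinates. Its density is therefore almost constant on each cell of a grid whose mesh is much larger than $\eps$. By rejection sampling, we draw $\xi_i$ from its correct law while making the position of $\Pi g_i(\xi_i)$ within its cell encode a column of a random matrix modulo $q$. A vector $b$ that satisfies (ii) then gives a short linear relation among these columns, once a second run has removed the target $u$. Finding such a relation is as hard as approximating SIVP.
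\end{proof}

For $g_i(\xi)=\xi$, $u=0$ and $\nu=1$, the threshold is $d^{1/2-\eta}$, while a single vector has norm about $\sqrt d$. In this case the theorem is optimal up to the factor $d^\eta$. Since $b$ is any integer vector, the theorem also covers heuristics that repeat datapoints.

We now apply it to learning. Fix any datapoints $(x_i^0,y_i)$ and any reference model $\theta^*$, and let $S$ consist of the datapoints $z_i=(x_i^0+\xi_i,y_i)$. Take
\begin{equation}\label{eq:g}
g_i(\xi)=\nabla\ell\big(\theta^*,(x_i^0+\xi,y_i)\big),\qquad u=-\nabla\Omega(\theta^*),
\end{equation}
and suppose that these form an instance. By conditioning, the $(x_i^0,y_i)$ may be random. For example, they may be i.i.d., with $\theta^*$ the minimizer of the true risk of the noisy distribution.

\begin{corollary}\label{cor:learner}
Under Assumption~\ref{ass:lattice}, let an efficient heuristic output a nonempty $\bfi$. Except with negligible probability, the following holds. If (i) is satisfied, and $\nabla\Omega$ and all $\nabla\ell(\cdot,z_i)$ are $\beta$-Lipschitz on the unit ball around $\theta^*$, then every $\theta$ with $\|\nabla F_{S_{\bfi}}(\theta)\|\le\eps/2$ satisfies
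\[
\|\theta-\theta^*\|\ \ge\ \min\left\{1,\ \frac{\eps}{4\beta|\bfi|}\right\}.
\]
\end{corollary}

The corollary needs no convexity, and it applies to any optimizer that reaches an approximately stationary point. If training on all of $S$ estimates $\theta^*$ to precision of order $1/\sqrt n$, an efficient heuristic needs order $(\eps/\beta)\sqrt n$ datapoints to do as well.

Condition (i) has a simple meaning for neural networks. Suppose that the input enters the network only through a trainable matrix product $Wx$. The depth, widths and loss are arbitrary. Let $\kappa_i$ be the gradient of $\ell(\theta^*,z_i)$ with respect to the vector $Wx_i$, that is, the error signal backpropagated to the first layer.

\begin{corollary}\label{cor:nets}
For such a network, condition (i) in Theorem~\ref{thm:main} and Corollary~\ref{cor:learner} can be replaced by $\min_i\|\kappa_i\|\ge\rho$, with $r=d-1$. If the kernel of the first-layer matrix of $\theta^*$ has dimension $r'\ge d^{c_0}$, one may instead take $\eps=d^{-\eta}\sqrt{r'}\,\rho\nu$, and no smoothness in the input is required.
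\end{corollary}

\subsection{Tightness of the rate}

The rate $1/|\bfi|$ can be achieved efficiently near any nondegenerate minimum, on any dataset.

\begin{theorem}\label{thm:upper}
Let $\Omega$ be convex and $C^2$, and let $\nabla F_S(\widehat\theta)=0$. Suppose that at $\widehat\theta$ the gradients of $\Omega$ and of each $\ell(\cdot,z_i)$ have norm at most $G$, and that the Hessians of the $\ell(\cdot,z_i)$ have norm at most $\beta$ and average at least $\mu I$, with $\mu>0$. Suppose also that these Hessians are $\Lambda'$-Lipschitz within distance $\mu/(8\Lambda')$ of $\widehat\theta$. If
\[
\max\left\{12p^2\beta/\mu,\ 64\sqrt p\,G\Lambda'/\mu^2\right\}<k\le n,
\]
then from these gradients and Hessians one can find in polynomial time a set $\bfi$, with $|\bfi|\le2k$, such that $F_{S_{\bfi}}$ has a local minimum within distance $4\sqrt p\,G/(\mu k)$ of $\widehat\theta$.
\end{theorem}

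This upper bound involves the largest gradient, whereas the lower bound involves the smallest error signal. The next section shows, in a model where everything can be computed, that the lower bound has the right dependence.

\section{OPTIMAL RATES FOR THE CROSS-ENTROPY LOSS}\label{sec:logistic}

Let $\sig(t)=1/(1+e^{-t})$. We draw $x\sim\calN(0,I_d)$ and $y\in\{-1,+1\}$ with $\Prob(y\mid x)=\sig(y\ip{\theta^*}{x})$. The learner is regularized logistic regression:
\[
\ell(\theta,(x,y))=\log\big(1+e^{-y\ip{\theta}{x}}\big),\qquad \Omega(\theta)=\tfrac12\|\theta\|^2,\qquad A(T)=\arg\min_\theta F_T(\theta).
\]
We write $\Ex(\theta)=\calL(\theta)-\calL(\theta^*)$. We take $n=d^a$ for a fixed integer $a\ge25$, a constant that we have not optimized. The powers of $d$ below do not depend on $a$, so they are minor when $a$ is large. The signal strength $\gamma=\|\theta^*\|\ge1$ may vary with $d$, provided that
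\[
\gamma\sqrt{2/\log n}\ \longrightarrow\ s\in[0,1].
\]
The smallest loss of $\theta^*$ on $S$ is then $n^{-s+o(1)}$, and constant signal strength gives $s=0$. ``With high probability'' means with probability $1-o(1)$. Training on the whole dataset gives excess risk at most $d^{1+o(1)}/n$ with high probability, which we call \emph{full accuracy}.

\subsection{Size of the compression set}

\begin{theorem}\label{thm:logistic}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:lattice}, for every $\eta>0$ and every efficient heuristic with budget $k\ge d$, with high probability,
\[
\Ex(A(S_{\bfi}))\ \ge\ d^{1-\eta}\,\frac{n^{-2s}}{k^2}.
\]
\item[(b)] For $d^5\le k\le n/4$, there is an efficient heuristic with budget $k$, which does not know $\theta^*$, such that with high probability,
\[
\Ex(A(S_{\bfi}))\ \le\ d^{o(1)}\left(\frac dn+d^{2+8s}\,\frac{n^{-2s}}{k^2}\right).
\]
\end{enumerate}
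\end{theorem}

The smallest budget with which an efficient heuristic reaches full accuracy is therefore
\[
n^{\max\{1/2-s,\ 0\}}
\]
up to fixed powers of $d$. At constant signal strength, it lies between $d^{-\eta}\sqrt n$ and $\sqrt{dn}$.

The heuristic in (b) first trains a pilot model on half of the data. It then forms a few blocks of datapoints, ordered by decreasing loss, and gives each datapoint the weight $1/2$. It rounds the weights to $0$ or $1$ one block at a time. Before a block is rounded, its weights are adjusted to cancel the error left by the previous blocks. Only the rounding error of the last block remains, and this block has the shortest gradients.

The obstacle in (a) is computational. The next statement follows from the usual second-moment argument for random subset sums \citep{kklo86,tmr20}.

\begin{proposition}\label{prop:exist}
With high probability, there is a set $\bfi$ with $|\bfi|=5d$ and $\|A(S_{\bfi})-\theta^*\|\le2/\sqrt n$.
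\end{proposition}

Exhaustive search thus reaches full accuracy with $5d$ datapoints, by choosing the subset whose model is closest to $A(S)$.

\subsection{Behavior of the certificate}

We now let $\gamma=1$, and we let $\mathcal R$ be $A$ followed by the projection onto the ball of radius~$2$. On this ball the loss is sub-Gaussian with an absolute constant $\varsigma$, so Theorem~\ref{thm:bzg} applies. We fix $\delta$ and call $\Cert_\lambda(\bfi)-\calL(\theta^*)$ the \emph{slack}.

\begin{corollary}\label{cor:cert}
Each of the following holds with high probability.
\begin{enumerate}
\item[(a)] For a suitable fixed $\lambda$, the set $\bfi$ that minimizes the certificate has slack at most $d^{o(1)}(d/n)^{1/2}$.
\item[(b)] For a suitable fixed $\lambda$, an efficient heuristic has slack at most $d^{o(1)}(d/n)^{2/5}$.
\item[(c)] Under Assumption~\ref{ass:lattice}, every efficient heuristic with budget $n/\log^2n$ has slack $\Omega(n^{-2/5})$, simultaneously for all $\lambda>0$.
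\end{enumerate}
\end{corollary}

A message removes the obstacle. A dedicated reconstruction function can read $A(S)$ from a message of $O(d\log n)$ bits, which adds $O(d\log n)$ to the bracket in Theorem~\ref{thm:bzg} and gives the slack in (a) in polynomial time. Table~\ref{tab:summary} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Logistic regression at constant signal strength. Fixed powers of $d$ are omitted from the entries that involve $n$. The middle row is tight under Assumption~\ref{ass:lattice}; the other rows are upper bounds.}
\label{tab:summary}
\begin{tabular}{llcc}
\toprule
Computation & Reconstruction & Datapoints for full accuracy & Slack\\
\midrule
Unbounded & Retraining & $5d$ & $n^{-1/2}$\\
Efficient & Retraining & $n^{1/2}$ & $n^{-2/5}$\\
Efficient & Message of $O(d\log n)$ bits & $0$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

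We proved a lower bound that applies to all efficient selection heuristics, for smooth models and arbitrary datasets with noisy inputs. For logistic regression, it determines the best exponent of $n$ for both the compression size and the certificate. In this model, no efficient change of heuristic attains the certificate of the best compression set. Messages are unnecessary for that certificate when computation is free, and necessary when it is not.

The lower bounds are conditional and asymptotic. They weaken when some datapoints have very small gradients, as Theorem~\ref{thm:logistic}(b) shows they must, and Corollary~\ref{cor:learner} does not cover training that stops far from a stationary point. They therefore make no numerical claim about the experiments of \citet{bzg25}. Extending them to early stopping, and closing the factor $\sqrt d$ between the two bounds on the compression size at constant signal strength, remain open.

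\begin{thebibliography}{99}
\bibitem[Ajtai(1996)]{a96} M.~Ajtai. Generating hard instances of lattice problems. In \emph{STOC}, 1996.
\bibitem[Attias et~al.(2024)]{ahks24} I.~Attias, S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi. Agnostic sample compression schemes for regression. In \emph{ICML}, 2024.
\bibitem[B\'ar\'any and Grinberg(1981)]{bg81} I.~B\'ar\'any and V.~S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications}, 41, 1981.
\bibitem[Bazinet et~al.(2025)]{bzg25} M.~Bazinet, V.~Zantedeschi, and P.~Germain. Sample compression unleashed: New generalization bounds for real valued losses. In \emph{AISTATS}, 2025. arXiv:2409.17932.
\bibitem[Beck and Fiala(1981)]{bf81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.
\bibitem[Borodow(2026)]{b26} E.~Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
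\bibitem[David et~al.(2016)]{dmy16} O.~David, S.~Moran, and A.~Yehudayoff. Supervised learning through the lens of compression. In \emph{NeurIPS}, 2016.
\bibitem[Davidson and Szarek(2001)]{ds01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
\bibitem[Gentry et~al.(2008)]{gpv08} C.~Gentry, C.~Peikert, and V.~Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. In \emph{STOC}, 2008.
\bibitem[Hanneke et~al.(2025)]{hmsy25} S.~Hanneke, S.~Moran, A.~Shlimovich, and A.~Yehudayoff. Data selection for ERMs. In \emph{COLT}, 2025. arXiv:2504.14572.
\bibitem[Inane et~al.(2026)]{ihdm26} A.~M. Inane, M.~Haghifam, G.~K. Dziugaite, and I.~Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.
\bibitem[Karmarkar et~al.(1986)]{kklo86} N.~Karmarkar, R.~M. Karp, G.~S. Lueker, and A.~M. Odlyzko. Probabilistic analysis of optimum partitioning. \emph{Journal of Applied Probability}, 23, 1986.
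\bibitem[Karnin and Liberty(2019)]{kl19} Z.~Karnin and E.~Liberty. Discrepancy, coresets, and sketches in machine learning. In \emph{COLT}, 2019.
\bibitem[Littlestone and Warmuth(1986)]{lw86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem[Micciancio and Regev(2007)]{mr07} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing}, 37, 2007.
\bibitem[Paccagnan et~al.(2023)]{pcg23} D.~Paccagnan, M.~C. Campi, and S.~Garatti. The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance. In \emph{NeurIPS}, 2023.
\bibitem[Spielman and Teng(2004)]{st04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51, 2004.
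\bibitem[Turner et~al.(2020)]{tmr20} P.~Turner, R.~Meka, and P.~Rigollet. Balancing Gaussian vectors in high dimension. In \emph{COLT}, 2020.
\bibitem[Vafa and Vaikuntanathan(2025)]{vv25} N.~Vafa and V.~Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.
\bibitem[Zhang et~al.(2026)]{zyw26} G.~Zhang, Z.~Yang, and X.~Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.
\end{thebibliography}

\appendix

\section{THEORETICAL RESULTS FROM THE LITERATURE}

\begin{theorem}[\citealp{a96,mr07}; in this form, \citealp{gpv08}]\label{thm:sis}
Let $N$, $B$ and a prime $q$ be polynomially bounded functions of $m$, with $q\ge B\cdot\omega(\sqrt{m\log m})$. Approximating SIVP in the worst case within a factor $B\cdot\widetilde O(\sqrt m)$ reduces in polynomial time to the following task: given a uniform $H\in\Z_q^{m\times N}$, find with inverse-polynomial probability a nonzero $v\in\Z^N$ with $Hv\equiv0\pmod q$ and $\|v\|\le B$.
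\end{theorem}

\begin{lemma}[\citealp{ds01}]\label{lem:gauss}
Let $X$ be an $m\times N$ standard Gaussian matrix and $t\ge0$. Its largest singular value exceeds $\sqrt N+\sqrt m+t$ with probability at most $e^{-t^2/2}$. If $m\le N$, its $m$-th singular value is below $\sqrt N-\sqrt m-t$ with probability at most $e^{-t^2/2}$.
\end{lemma}

\begin{lemma}[\citealp{bf81,bg81}]\label{lem:round}
Let $v_1,\dots,v_N\in\R^p$ have norms at most $G$, and let $w\in[0,1]^N$. In polynomial time, without changing the integer coordinates of $w$, one can find
\begin{enumerate}
\item[(a)] $w'\in[0,1]^N$ with at most $p$ fractional coordinates and $\sum_iw'_iv_i=\sum_iw_iv_i$;
\item[(b)] $b\in\{0,1\}^N$ with $\|\sum_i(b_i-w_i)v_i\|\le G\sqrt p/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
While more than $p$ coordinates are fractional, move them along a linear dependence of their vectors until one becomes an integer. This gives (a). Rounding $w'$ independently and without bias has expected squared error at most $pG^2/4$. The method of conditional expectations gives (b).
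\end{proof}

\section{PROOFS}\label{app:proofs}

All asymptotic inequalities are for sufficiently large $d$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\varphi$ is the standard Gaussian density.

\subsection{Proof of the main result}

We first show how to hide a uniform column in a nonlinear image of a Gaussian vector. Floors are taken coordinatewise, and a \emph{cell} is a translate of $[0,1)^m$ by an integer vector.

\begin{lemma}\label{lem:plant}
Let $m$ be sufficiently large and let $f$ be a $C^1$ map from $\{\omega\in\R^m:\|\omega\|\le4\sqrt m\}$ to $\R^m$. Suppose that an invertible matrix $M$ satisfies, throughout this ball,
\begin{equation}\label{eq:plant}
\|M^{-1}\|\le m^{-2}\qquad\text{and}\qquad\|M^{-1}Df(\omega)-I\|\le m^{-2}.
\end{equation}
There is a procedure that receives a uniform $h\in\{0,\dots,q-1\}^m$ and either rejects or outputs $\omega$ with $\lfloor qf(\omega)\rfloor\equiv h\pmod q$. It accepts with probability at least $1/3$. Conditionally on acceptance, $\omega$ is a standard Gaussian vector conditioned on $\|\omega\|\le2\sqrt m$.
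\end{lemma}

\begin{proof}
For any $v$, the map $\Phi_v(\omega)=\omega-M^{-1}(f(\omega)-v)$ is $m^{-2}$-Lipschitz on the ball. In particular, $f$ is injective. Let $\|\omega_0\|\le3\sqrt m$, and let $v$ lie in the cell of $f(\omega_0)$. Then $\Phi_v$ moves $\omega_0$ by at most $m^{-3/2}$, so it maps the ball of radius $2m^{-3/2}$ around $\omega_0$ into itself. Iterating $\Phi_v$ converges geometrically to the unique $\omega$ with $f(\omega)=v$, and
\begin{equation}\label{eq:near}
\|\omega-\omega_0\|\le2m^{-3/2}.
\end{equation}
Define $\pi(\omega)=\varphi(\omega)/|\det Df(\omega)|$. By \eqref{eq:plant} and \eqref{eq:near},
\[
\frac{\pi(\omega)}{\pi(\omega_0)}\le e^{6/m}\left(\frac{1+m^{-2}}{1-m^{-2}}\right)^m\le2.
\]
The procedure is as follows.
\begin{enumerate}
\item Draw $\omega_0\sim\calN(0,I_m)$, and reject if $\|\omega_0\|>3\sqrt m$.
\item Draw $w$ uniformly in $[0,1)^m$. Set $v=\lfloor f(\omega_0)\rfloor+(h+w)/q$ and $\omega=f^{-1}(v)$.
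\item Reject if $\|\omega\|>2\sqrt m$. Otherwise, accept with probability $\pi(\omega)/(2\pi(\omega_0))$.
\end{enumerate}
By construction, $\lfloor qv\rfloor\equiv h\pmod q$, and given $\omega_0$ the point $v$ is uniform in the cell of $f(\omega_0)$.

Fix $\omega$ with $\|\omega\|\le2\sqrt m$, and let $\mathcal C$ be the cell of $f(\omega)$. By \eqref{eq:near} with the roles of the two points exchanged, every $v_0\in\mathcal C$ has a preimage of norm at most $3\sqrt m$. The point $f(\omega_0)$ produced by step~1 thus has sub-probability density $\pi(f^{-1}(v_0))$ on all of $\mathcal C$. The sub-probability density of an accepted $v$ at $f(\omega)$ is
\[
\int_{\mathcal C}\pi(f^{-1}(v_0))\,\frac{\pi(\omega)}{2\pi(f^{-1}(v_0))}\,dv_0=\frac{\pi(\omega)}2.
\]
After changing variables, an accepted $\omega$ has sub-probability density $\varphi/2$ on the ball of radius $2\sqrt m$. This ball has Gaussian measure at least $1-e^{-m/2}$, which proves both claims.
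\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decreasing $\eta$ strengthens the statement, so we assume $\eta\le\min\{c_0,1\}$. Replacing $g_i(\xi)$ by $g_i(\nu\xi)$ replaces $(\nu,\rho,\Lambda)$ by $(1,\nu\rho,\nu^2\Lambda)$ and leaves $\eps$ unchanged, so we assume $\nu=1$.

Suppose that for infinitely many $d$ there is an instance on which (i) and (ii) hold with probability $P\ge1/\mathrm{poly}(d)$. For such a $d$, set
\[
m=\lfloor d^{\eta/8}\rfloor,\qquad
\alpha=m^{-3}\min\left\{1,\frac{\rho}{\Lambda\sqrt{pd}}\right\},\qquad
\tau=\frac{\alpha\rho\sqrt r}{4m^2}=\frac{d^\eta\eps}{4m^5}\ge\frac{m^3\eps}4,
\]
and choose a prime $q\in[nm^3,2nm^3]$. We solve the task of Theorem~\ref{thm:sis} with $N=m+2nm$ and $B=q/m$, using $d$ and the instance as advice. Since $d$ is polynomial in $m$, this contradicts Assumption~\ref{ass:lattice}.

\paragraph{Step 1: an ideal experiment.}
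Run the algorithm twice, independently. Index the noise of the second run by $n+1,\dots,2n$, and put $g_{n+i}=g_i$. If the outputs are $b$ and $b'$, let $\bar b=(b,-b')$ and
\[
R=\sum_{i=1}^{2n}\bar b_i\,g_i(\xi_i).
\]
With probability $P^2$, both runs satisfy (i) and (ii), and then $\|R\|\le2\eps$. Let $\Pi$ be an independent $m\times p$ standard Gaussian matrix. Since it is independent of $R$, we have $\|\Pi R\|\le2\sqrt m\,\|R\|$ except with probability $e^{-m/2}$.

Generate the noise as $\xi_i=\chi_i+\alpha\psi_i$, with independent $\chi_i\sim\calN(0,(1-\alpha^2)I_d)$ and $\psi_i\sim\calN(0,I_d)$. Let $J_i=Dg_i(\chi_i)$. Let $Q_i\in\R^{d\times m}$, chosen as a function of $\Pi J_i$, have orthonormal columns whose span contains the row space of $\Pi J_i$. Write $\psi_i=Q_i\omega_i+\psi_i^\perp$ with $Q_i^\top\psi_i^\perp=0$. Conditionally on $\mathcal F=(\Pi,(\chi_i,\psi_i^\perp)_{i\le2n})$, the $\omega_i$ are independent standard Gaussian vectors of $\R^m$. Define
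\[
f_i(\omega)=\tau^{-1}\,\Pi\,g_i\big(\chi_i+\alpha\psi_i^\perp+\alpha Q_i\omega\big),\qquad M_i=(\alpha/\tau)\,\Pi J_iQ_i,
\]
so that $f_i(\omega_i)=\Pi g_i(\xi_i)/\tau$. Let $\mathcal G$ be the event that, for every $i$, we have $\|\chi_i\|,\|\psi_i^\perp\|\le2\sqrt d$ and the pair $(f_i,M_i)$ satisfies \eqref{eq:plant}. This event is determined by $\mathcal F$.

\paragraph{Step 2: condition (i) implies $\mathcal G$, up to a negligible event.}
By Lemma~\ref{lem:gauss}, outside a negligible event we have $\|\Pi\|\le3\sqrt p$, we have $\|\chi_i\|,\|\psi_i\|\le2\sqrt d$ for all $i$, and
\begin{equation}\label{eq:sv}
\Pi J_iJ_i^\top\Pi^\top\succeq(\rho^2r/16)\,I_m\quad\text{for every $i$ such that $J_i$ has $r$ singular values at least $\rho/2$.}
\end{equation}
To see \eqref{eq:sv}, note that for such an $i$ we have $J_iJ_i^\top\succeq(\rho^2/4)VV^\top$, where $V\in\R^{p\times r}$ has orthonormal columns and is independent of $\Pi$. The matrix $\Pi V$ is standard Gaussian and $m\le r/16$, so its $m$-th singular value is at least $\sqrt r/2$ except with probability $e^{-r/32}$.

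Assume these properties, and assume (i) in both runs. Then $\|Dg_i(\xi_i)-J_i\|\le2\Lambda\alpha\sqrt d\le\rho/2$, so \eqref{eq:sv} applies to every $i$. The matrix $\Pi J_iQ_i$ has the same singular values as $\Pi J_i$. Hence
\[
\|M_i^{-1}\|\le\frac\tau\alpha\cdot\frac4{\rho\sqrt r}=m^{-2}.
\]
For $\|\omega\|\le4\sqrt m$, the argument of $g_i$ in $f_i(\omega)$ is within $3\alpha\sqrt d$ of $\chi_i$, and so lies in the ball of radius $5\sqrt d$. Therefore
\[
\|M_i^{-1}Df_i(\omega)-I\|\le\frac4{\rho\sqrt r}\cdot3\sqrt p\cdot3\Lambda\alpha\sqrt d\le\frac{36}{m^3\sqrt r}\le m^{-2}.
\]
Thus $\mathcal G$ holds. We conclude that in the ideal experiment,
\begin{equation}\label{eq:ideal}
\Prob\big(\mathcal G\ \text{ and }\ \|\Pi R\|\le4\sqrt m\,\eps\big)\ \ge\ P^2-d^{-\omega(1)}.
\end{equation}

\paragraph{Step 3: the reduction.}
Write the uniform input matrix as $H=[H_0\mid H_1]$, with $H_0$ square. With probability at least $1/2$, $H_0$ is invertible modulo $q$. Condition on such an $H_0$. Then $H'=H_0^{-1}H_1$ has $2nm$ independent uniform columns, and we assign $m$ of them to each $i\le2n$.

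Sample $\mathcal F$ as in the ideal experiment. For each $i$, apply Lemma~\ref{lem:plant} to $f_i$ with the assigned columns in turn, until a column $h_i$ is accepted, and let $\omega_i$ be the output. Form the vectors $\xi_i$ and run the algorithm twice. The reduction runs under a polynomial time limit, and its behavior outside $\mathcal G$ is irrelevant.

Condition on a value of $\mathcal F$ in $\mathcal G$. Some index $i$ has no accepted column with probability at most $2n(2/3)^m$. Otherwise, the joint law of the $\omega_i$ is within total variation distance $2ne^{-m/2}$ of their law in the ideal experiment. So \eqref{eq:ideal} also holds for the reduction.

On the event in \eqref{eq:ideal}, consider the integer vector $e=\sum_i\bar b_i\lfloor qf_i(\omega_i)\rfloor$. We have $e\equiv\sum_i\bar b_ih_i=H'\widetilde b\pmod q$, where $\widetilde b$ is $\bar b$ padded with zeros at the unused columns. Hence $H(-e,\widetilde b)\equiv0\pmod q$, and $\widetilde b\ne0$. Since $\sum_i\bar b_if_i(\omega_i)=\Pi R/\tau$ and $\|\bar b\|_1\le2n$,
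\[
\|(-e,\widetilde b)\|\le\frac{4q\sqrt m\,\eps}\tau+2n\sqrt m+2n\le20\,q\,m^{-5/2}\le\frac qm.
\]
The reduction thus succeeds with probability at least $P^2/2-d^{-\omega(1)}$.

\paragraph{Precision.}
We described the reduction in exact arithmetic. On $\mathcal G$, it uses Gaussian sampling, a contraction, and linear algebra on matrices whose norms and inverse norms are at most $2^{\mathrm{poly}(d)}$. Each can be computed to any polynomial number of bits in polynomial time. The floors, the comparisons and the rounding of the algorithm's input involve random variables whose densities are at most $2^{\mathrm{poly}(d)}$. With a large enough polynomial precision, their outcomes agree with the exact ones except with negligible probability.
\end{proof}

\subsection{Corollaries to the main result}

\begin{proof}[Proof of Corollary~\ref{cor:learner}]
Apply Theorem~\ref{thm:main} with $b$ the indicator vector of $\bfi$. By \eqref{eq:g}, the vector in (ii) is $\nabla F_{S_{\bfi}}(\theta^*)$. So, outside a negligible event, (i) implies that its norm exceeds $\eps$. If $\|\theta-\theta^*\|\le1$, then
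\[
\eps<\|\nabla F_{S_{\bfi}}(\theta^*)\|\le\eps/2+\beta(|\bfi|+1)\|\theta-\theta^*\|,
\]
and the claim follows from $|\bfi|+1\le2|\bfi|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
The block of the gradient that corresponds to $W$ is $\kappa(x)x^\top$. Its derivative in a direction $v\perp x$ is $\kappa v^\top+(D\kappa\,v)x^\top$. The two terms are orthogonal in the Frobenius inner product, so the derivative has Frobenius norm at least $\|\kappa\|\|v\|$. This holds on a subspace of dimension at least $d-1$. Hence $Dg_i(\xi_i)$ has $d-1$ singular values that are at least $\|\kappa_i\|$.

For the second claim, let $P_0$ be the orthogonal projection onto $\ker W$, and condition on the vectors $(I-P_0)\xi_i$. This fixes $Wx_i$, and with it $\kappa_i$ and all other blocks of the gradient. The gradient is then an affine function of the remaining noise, with linear part $\xi\mapsto\kappa_i(P_0\xi)^\top$. This map has $r'$ singular values equal to $\|\kappa_i\|$. We apply Theorem~\ref{thm:main} with $\Lambda=0$ and $r=r'$, and average over the conditioning.
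\end{proof}

\subsection{Tightness of the rate}

\begin{lemma}\label{lem:local}
Suppose that $\nabla^2F\succeq\mu_0I$ on the ball of radius $R_0$ around $\theta_0$, and that $\|\nabla F(\theta_0)\|<\mu_0R_0/2$. Then $F$ has a local minimum within distance $\|\nabla F(\theta_0)\|/\mu_0$ of $\theta_0$.
\end{lemma}

\begin{proof}
On the boundary of the ball, $F\ge F(\theta_0)-R_0\|\nabla F(\theta_0)\|+\mu_0R_0^2/2>F(\theta_0)$. The minimizer over the ball is thus interior, and strong convexity bounds its distance to $\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with all weights equal to $k/n$. Apply Lemma~\ref{lem:round}(a) to the vectors $(1,\nabla\ell(\widehat\theta,z_i),\nabla^2\ell(\widehat\theta,z_i))$, which have dimension at most $3p^2$. Then apply Lemma~\ref{lem:round}(b) to the gradients alone, and let $\bfi$ be the support of the result.

The second step changes at most $3p^2$ weights. Hence $|\bfi|\le k+3p^2\le2k$, and the selected Hessians at $\widehat\theta$ sum to at least $(k\mu-3p^2\beta)I\succeq(3k\mu/4)I$. It follows that $\nabla^2F_{S_{\bfi}}\succeq(k\mu/2)I$ within distance $R_0=\mu/(8\Lambda')$ of $\widehat\theta$.

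The initial weighted sum of the gradients is $-(k/n)\nabla\Omega(\widehat\theta)$. Therefore
\[
\|\nabla F_{S_{\bfi}}(\widehat\theta)\|\le G\sqrt p/2+G\le2G\sqrt p<k\mu R_0/4,
\]
and Lemma~\ref{lem:local} finishes the proof.
\end{proof}

\subsection{The cross-entropy loss}

The loss depends only on the product $yx$, so we now write $z=yx$. This vector has density $2\sig(\ip{\theta^*}z)\varphi(z)$ and is independent of $y$. Equivalently, $z=t\,\theta^*/\gamma+w$, where $t$ has density $2\sig(\gamma t)\varphi(t)$ and $w$ is an independent standard Gaussian vector orthogonal to $\theta^*$. We have
\[
\nabla\ell(\theta,z)=-\sig(-\ip\theta z)\,z,\qquad\nabla^2\ell(\theta,z)=\sig'(\ip\theta z)\,zz^\top.
\]
We use four elementary facts.

\paragraph{Curvature.}
Let $\|\theta-\theta^*\|\le1$, so that $\|\theta\|\le2\gamma$. Both $\sig'(\ip\theta z)$ and $\sig(-\ip\theta z)^2$ are at least $c$ when $|\ip\theta z|\le1$. This event and the matrix $zz^\top$ are unchanged if $z$ is replaced by the Gaussian vector $x$. Integrating over it gives, for some $\mu=c\gamma^{-3}=d^{-o(1)}$,
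\begin{equation}\label{eq:curv}
\nabla^2\calL(\theta)\succeq\mu I,\qquad\E\,\nabla\ell(\theta,z)\nabla\ell(\theta,z)^\top\succeq\mu I.
\end{equation}
Also, $\nabla\calL(\theta^*)=0$ and $\nabla^2\calL\preceq I/4$. By convexity, for all $\theta$,
\begin{equation}\label{eq:excess}
\tfrac\mu2\min\{1,\|\theta-\theta^*\|^2\}\le\Ex(\theta)\le\tfrac18\|\theta-\theta^*\|^2.
\end{equation}

\paragraph{Norms.}
By Lemma~\ref{lem:gauss} and a union bound over the at most $n^j$ subsets of each size $j$, with high probability,
\begin{equation}\label{eq:norms}
\max_i\|z_i\|\le2\sqrt d,\qquad\Big\|\sum_{z\in T}zz^\top\Big\|\le C(|T|\log n+d)\quad\text{for all }T\subseteq S.
\end{equation}

\paragraph{Averages.}
By Chebyshev's inequality, a sum of $N$ i.i.d.\ gradients at a fixed $\theta$ is within $\sqrt{Nd}\log d$ of its mean with high probability. Likewise, an average of $N\ge d^3$ i.i.d.\ matrices whose expected squared Frobenius norm is $O(d^2)$ is within $d^{-1/4}=o(\mu)$ of its mean with high probability.

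\paragraph{Localization.}
We have $\sig'(t+t')\ge e^{-|t'|}\sig'(t)$. On the event \eqref{eq:norms}, moving $\theta$ by at most $1/(2\sqrt d)$ therefore reduces each Hessian by a factor at most $e$. Since $F_T$ is convex, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:loc}
\nabla^2F_T(\theta)\succeq\mu_0I\ \text{ and }\ \|\nabla F_T(\theta)\|<\frac{\mu_0}{4e\sqrt d}\quad\Longrightarrow\quad\|A(T)-\theta\|\le\frac{e\,\|\nabla F_T(\theta)\|}{\mu_0}.
\end{equation}
When $T$ is $S$ or its first half, we can take $\theta=\theta^*$ and $\mu_0=\mu n/5$. With high probability, this yields
\begin{equation}\label{eq:full}
\|A(T)-\theta^*\|\le d^{o(1)}\sqrt{d/n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}(a)]
Each $|t_i|$ is distributed as the absolute value of a standard Gaussian, so $\max_i|t_i|\le\sqrt{2\log n}$ with high probability. Condition on such values of the $t_i$, and on the labels. The gradient $\nabla\ell(\theta^*,z_i)$ is an affine function of the Gaussian vector $w_i$, with $d-1$ singular values equal to
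\[
\sig(-\gamma t_i)\ \ge\ \rho:=\tfrac12e^{-\gamma\sqrt{2\log n}}=n^{-s}d^{o(1)}.
\]
View $w_i$ as the projection of $\xi_i\sim\calN(0,I_d)$, and apply Theorem~\ref{thm:main} with $\nu=1$, $\Lambda=0$, $u=-\theta^*$ and exponent $\eta/4$. With high probability, either $\bfi$ is empty or
\[
\|\nabla F_{S_{\bfi}}(\theta^*)\|\ge d^{-\eta/4}\sqrt{d-1}\,\rho.
\]
By \eqref{eq:norms} and $k\ge d$, the map $\nabla F_{S_{\bfi}}$ is $Ck\log n$-Lipschitz. It vanishes at $A(S_{\bfi})$, so
\[
\|A(S_{\bfi})-\theta^*\|\ge d^{1/2-\eta/4-o(1)}\,n^{-s}/k.
\]
The right-hand side is less than $1$. The inequality thus also holds for empty $\bfi$, because $A(\emptyset)=0$ and $\gamma\ge1$. We conclude with \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}(b)]
Let $\tth$ be the model trained on the first half of $S$. We condition on this half and assume \eqref{eq:full}. Write $g(z)=\nabla\ell(\tth,z)$, and define
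\[
U=\|\tth\|\sqrt{2\log(n/d^4)},\qquad J=\lceil U/\log d\rceil,\qquad u_j=jU/J\quad(0\le j\le J).
\]
Since $\|\tth\|=\gamma+o(1)$, we have $U=(s\sqrt{1-4/a}+o(1))\log n$. Hence
\begin{equation}\label{eq:levels}
J=O(1),\qquad e^{u_{j+1}-u_j}\le d,\qquad e^{-U}\le n^{-s}d^{4s+o(1)}.
\end{equation}
Moreover, $u_1\ge\min\{U,\frac12\log d\}\ge\|\tth\|$.

\paragraph{The blocks.}
In the second half of $S$, let $K$ be the first $\lfloor k/2\rfloor$ datapoints and $B_0$ the next $\lfloor k/4\rfloor$. At least $n/4$ datapoints remain, and we split them into $J$ nearly equal parts. For $1\le j\le J$, let $B_j$ be the first $d^3$ datapoints of part $j$ that lie in the slab
\[
E_j=\{z:\ u_j\le\ip\tth z\le u_j+1\}.
\]
On $E_j$, the coordinate $t'=\ip\tth z/\|\tth\|$ ranges over an interval of length $1/\|\tth\|$ inside $[1,\sqrt{2\log(n/d^4)}+2]$. The Gaussian measure of $E_j$ is therefore at least $d^{4-o(1)}/n$.

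Under the Gaussian measure, given $t'>0$, the variable $\ip{\theta^*}z$ is Gaussian with positive mean, so $2\sig(\ip{\theta^*}z)$ has conditional mean at least $1$. The probability of $E_j$ under $\calD$ is thus at least its Gaussian measure. This has two consequences. First, each part contains $d^3$ datapoints of its slab with high probability. Second, the law of $z$ given $E_j$ has density at most twice that of the Gaussian measure conditioned on $E_j$.

Under this conditioned Gaussian measure, for a unit vector $v$, the variable $\ip vz$ has the form $v_1t'+v_2\xi$, with $v_1^2+v_2^2=1$ and $\xi$ an independent standard Gaussian. If $|v_2|\ge1/10$, its density is at most $4$. Otherwise $|v_1t'|\ge0.99$, and $|\ip vz|\le1/32$ forces $|\xi|\ge9$. In both cases, $|\ip vz|\le1/32$ has probability at most $1/4$. Under $\calD$ given $E_j$, it has probability at most $1/2$, so $\E[zz^\top\mid E_j]\succeq cI$. The density bound also gives $\E[\|z\|^4\mid E_j]=O(d^2)$.

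On $E_j$ we have $ce^{-u_j}\le\sig(-\ip\tth z)\le e^{-u_j}$. Let $\Gamma_j=\sum_{z\in B_j}g(z)g(z)^\top$. By \eqref{eq:curv}, \eqref{eq:norms} and the bound on averages, with high probability,
\begin{equation}\label{eq:blocks}
\nabla^2F_K(\tth)\succeq c\mu k\,I,\qquad\Gamma_0\succeq c\mu k\,I,\qquad\Gamma_j\succeq c\,d^3e^{-2u_j}I\quad(j\ge1),
\end{equation}
and $\|g(z)\|\le2\sqrt d\,e^{-u_j}$ for all $j\ge0$ and $z\in B_j$.

\paragraph{The rounding.}
Give weight $b_z=1$ to the datapoints of $K$ and $b_z=1/2$ to those of $B_0,\dots,B_J$. Call $\tth+\sum_zb_zg(z)$ the \emph{imbalance}. We have $\|\E g\|\le\|\tth-\theta^*\|/4\le d^{-2}$ and $k\ge d^5$. With high probability, the initial imbalance $v_0$ thus satisfies
\[
\|v_0\|\le\|\tth\|+kd^{-2}+2\sqrt{kd}\log d+2Jd^{7/2}\le k/d.
\]
For $j=0,\dots,J$, let $v_j$ be the current imbalance, and reset the weights on $B_j$ to
\[
b_z=\tfrac12-g(z)^\top\Gamma_j^{-1}v_j.
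\]
This makes the imbalance zero. Then round the weights on $B_j$ with Lemma~\ref{lem:round}(b), which leaves an imbalance $v_{j+1}$ with $\|v_{j+1}\|\le de^{-u_j}$.

We must check that the reset weights lie in $[0,1]$. By \eqref{eq:blocks}, for $j=0$ we have $|b_z-\frac12|\le C\sqrt d\,(k/d)/(\mu k)=o(1)$. For $j\ge1$, induction and \eqref{eq:levels} give
\[
|b_z-\tfrac12|\le\frac{C\sqrt d\,e^{-u_j}\cdot de^{-u_{j-1}}}{d^3e^{-2u_j}}=Cd^{-3/2}e^{u_j-u_{j-1}}\le Cd^{-1/2}.
\]

Let $S_{\bfi}$ be the set of datapoints whose final weight is $1$. It contains $K$, and its size is at most $3k/4+Jd^3\le k$. The final imbalance is $\nabla F_{S_{\bfi}}(\tth)$, and its norm is at most $de^{-U}$. By \eqref{eq:loc} with $\mu_0=c\mu k$,
\[
\|A(S_{\bfi})-\tth\|\le\frac{Cde^{-U}}{\mu k}\le\frac{d^{1+4s+o(1)}\,n^{-s}}k.
\]
Combining this with \eqref{eq:full} and \eqref{eq:excess} finishes the proof.
\end{proof}

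\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Let $k=5d$ and $M=\lceil n^{1/5}\rceil$. Since $\gamma^2=o(k)$, there is $t_0\in(0,1/\gamma]$ with $k\,t_0\sig(-\gamma t_0)=\gamma$. The density of $t$ is bounded below on the window $|t-t_0|\le n^{-1/2}d^{-2}$. With high probability, at least $c\sqrt n/d^2\ge kM$ datapoints fall in this window. Condition on the $t_i$, and form $k$ disjoint groups of $M$ such datapoints.

If $T$ contains one datapoint from each group, then on the event \eqref{eq:norms},
\[
\Big\|\nabla F_T(\theta^*)+\sig(-\gamma t_0)\sum_{z_i\in T}w_i\Big\|\le Ck\gamma\sqrt d\cdot n^{-1/2}d^{-2}\le n^{-1/2}.
\]
Call $T$ \emph{good} if $\|\sum_{z_i\in T}w_i\|\le n^{-1/2}$. As $F_T$ is $1$-strongly convex, it suffices to show that a good $T$ exists.

Let $X$ be the number of good sets, and $P_1$ the probability that a given set is good. Integrating the Gaussian density over a cube of side $(nd)^{-1/2}$ gives $P_1\ge(6d\sqrt n)^{-d}$. Suppose that $T'$ shares $j<k$ datapoints with $T$. Given the vectors of $T$, the sum over $T'$ has density at most $(2\pi(k-j))^{-(d-1)/2}$. Consequently,
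\[
\frac{\Prob(T'\text{ good}\mid T\text{ good})}{P_1}\le e^{1/n}\Big(\frac k{k-j}\Big)^{d/2}\le e^{1/n}k^{j/2},
\]
where we used $\log\frac k{k-j}\le\frac j{k-1}\log k$, which holds by convexity in $j$. Summing over the overlaps and using $M^k\ge n^d$,
\[
\frac{\E X^2}{(\E X)^2}\le e^{1/n}\sum_{j<k}\binom kj\Big(\frac{\sqrt k}M\Big)^j+\frac1{M^kP_1}\le e^{1/n+k^{3/2}/M}+\Big(\frac{6d}{\sqrt n}\Big)^d=1+o(1).
\]
Hence $\Prob(X>0)\ge(\E X)^2/\E X^2=1-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
The loss is a $1$-Lipschitz function of $\ip\theta z$. Symmetrization and contraction thus give
\[
\E\sup_{\|\theta\|\le2}|\hatL_S(\theta)-\calL(\theta)|\le C\sqrt{d/n}.
\]
By \eqref{eq:norms} and Cauchy--Schwarz, the total loss of such a $\theta$ on any $T\subseteq S$ is at most $C(|T|\sqrt{\log n}+d)$. With high probability, for all $\|\theta\|\le2$ and $|\bfi|\le n/2$, we therefore have
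\begin{equation}\label{eq:dev}
\big|\hatL_{S_{\bfi^c}}(\theta)-\calL(\theta)\big|\le\sqrt{d/n}\,\log d+C|\bfi|\sqrt{\log n}\,/n.
\end{equation}

For $d\le k\le n/2$, choose $\lambda=\sqrt{k\log n/n}$. By \eqref{eq:dev}, every $\bfi$ with $|\bfi|\le k$ has slack at most
\[
\Ex(\mathcal R(S_{\bfi}))+d^{o(1)}\sqrt{k/n}.
\]
Taking $k=5d$ and the set of Proposition~\ref{prop:exist} gives (a). Taking $k=\lceil(d^4n)^{1/5}\rceil\ge d^5$ and the heuristic of Theorem~\ref{thm:logistic}(b) gives (b). In both cases $A(S_{\bfi})$ is within $o(1)$ of $\theta^*$, so the projection does not move it.

For (c), the last two terms of $\Cert_\lambda(\bfi)$ sum to at least
\[
\varsigma\sqrt{\frac2n\log\binom n{|\bfi|}}\ \ge\ c\sqrt{|\bfi|/n}
\]
for every $\lambda>0$. If $n^{1/5}\le|\bfi|\le n/\log^2n$, the right-hand side of \eqref{eq:dev} is $o(\sqrt{|\bfi|/n})$, so the slack is $\Omega(n^{-2/5})$.

To treat smaller outputs, apply Theorem~\ref{thm:logistic}(a) with $\eta=1/2$ to the heuristic that returns $\bfi$ when $|\bfi|\le n^{1/5}$ and the empty set otherwise. With high probability, $|\bfi|\le n^{1/5}$ implies $\Ex(A(S_{\bfi}))\ge n^{-2/5}$. If the projection moves $A(S_{\bfi})$, the result is at distance at least $1$ from $\theta^*$, and its excess risk is at least $c$ by \eqref{eq:excess}. In this range of $|\bfi|$, the right-hand side of \eqref{eq:dev} is $o(n^{-2/5})$. The slack is again $\Omega(n^{-2/5})$.
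\end{proof}

\end{document}
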